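# Unsolvable Average Cost Optimality Equations for Borel Markov Control Processes with Integrable Relative Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Markov control processes with a denumerable state space, the usual vanishing discount conditions give the average cost optimality equation once the bound on the relative discounted costs is integrable for every control. On Borel spaces, the corresponding theorems add an equicontinuity or convergence hypothesis. We show that this hypothesis cannot be omitted, by constructing three weakly continuous models with bounded continuous costs, compact control sets and an integrable bound. The first is strongly continuous, and its optimality equation has no solution. The second has two controls, and its equation has solutions but no universally measurable one. The third is uncontrolled and has no Borel solution. For the third model, the existence of a universally measurable solution, bounded below and with the optimal average cost as its constant, is independent of ZFC. On the positive side, the integrable bound suffices when the cost is inf-compact in the control and the transition law is dominated and continuous in total variation in the control.

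**Key words:** Markov control processes, average cost optimality equation, vanishing discount factor, equicontinuity, universal measurability

**AMS Subject Classifications:** 93E20, 90C40, 28A05

## 1 Introduction

This paper concerns the *average cost optimality equation* (ACOE) for discrete-time Markov control processes on Borel spaces. Building on work of Sennott [16] and Schäl [15], Montes-de-Oca and Hernández-Lerma [12] compared several conditions on the relative discounted costs $h_\alpha$. The weakest, C1, essentially requires $-N\le h_\alpha(x)\le b(x)$. For strongly continuous transition laws they deduced from it the optimality *inequality*, and they asked whether their conditions also give the equation. The inequality was later extended to weakly continuous laws and non-compact control sets in [7].

There are two possible obstacles to passing to the limit in the discounted equation. The first is a lack of integrability. Cavazos-Cadena [3] gave a denumerable model that satisfies Sennott's conditions and whose ACOE has no solution. On denumerable spaces this is the only obstacle: if $b$ is integrable for every transition probability, a diagonal argument and dominated convergence yield the ACOE (cf. [16] and [17, §7.4]).

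The second obstacle is peculiar to uncountable spaces, where $h_\alpha$ need not converge pointwise along any sequence $\alpha_n\uparrow1$. Hernández-Lerma and Lasserre [9, Theorem 5.5.4] and Feinberg and Liang [8, Theorem 3.2] therefore assume equicontinuity as well as integrability. Feinberg, Kasyanov and Liang [5] use a one-sided form of equicontinuity together with pointwise convergence; see also [6]. These results leave open whether such a hypothesis is needed for the equation to be solvable, or only for the method of proof. We know of no earlier counterexample with an integrable bound.

Our main result, Theorem 3.2, gives three. They satisfy all the optimality conditions of [12] and all the hypotheses of [8, Theorem 3.2] except equicontinuity. The first does the same for [9, Theorem 5.5.4]. Moreover, $\sup_x|h_\alpha(x)|$ can be made to grow as slowly as desired when $\alpha\uparrow1$. This is best possible, because the ACOE is solvable when that quantity stays bounded.

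We also show in Theorem 6.1 that, under C1 and our standing Assumption 2.1, three hypotheses together give a Borel solution without equicontinuity. None of the three can be omitted:

| Hypothesis omitted | What can then happen |
|---|---|
| $b$ is integrable for every control | no solution [3] |
| the transition law is continuous in total variation in the control | no solution, even for a strongly continuous law (Theorem 3.2(a)) |
| the transition law is dominated by one probability measure | no universally measurable solution with two controls, and no Borel solution with one (Theorem 3.2(b),(c)) |

Some ingredients are borrowed. Costs that oscillate over longer and longer periods are a classical source of divergent Abel means; see e.g. [1]. As in [3], the contradiction finally appears at a state with infinitely many successors. Our use of zero-one laws descends from Sierpiński's proof that free ultrafilters are not measurable [18], and the independence argument adapts Larson's proof that medial limits can fail to exist [10].

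In §2 we collect definitions and known facts, and in §3 we state the main theorem. The construction shared by the three models is given in §4, and the theorem is proved in §5. In §6 we prove the positive results. There we also show that C1 does not imply the condition C2 of [12], an implication left undecided in that paper.

## 2 Markov Control Processes

**Notation.** We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$, and identify subsets of $\mathbb N$ with points of $\{0,1\}^{\mathbb N}$. A function on a Borel space is *universally measurable* if it is measurable for the completion of every Borel probability measure. If $g$ is universally measurable and $f$ is Borel, then $g\circ f$ is universally measurable.

**Markov control models.** A model $(X,A,Q,c)$ has Borel spaces $X$ and $A$ of states and controls, and sets $A(x)\subset A$ of admissible controls. The set $\mathbb K=\{(x,a):a\in A(x)\}$ is Borel and contains the graph of a Borel map. The transition law $Q$ is a Borel stochastic kernel on $X$ given $\mathbb K$, and the cost $c:\mathbb K\to[0,\infty)$ is Borel. The law $Q$ is *strongly* (resp. *weakly*) *continuous* if $\int v(y)\,Q(dy|x,a)$ is continuous on $\mathbb K$ for every bounded Borel (resp. bounded continuous) $v$. We put
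$$Tu(x):=\inf_{a\in A(x)}\Big[c(x,a)+\int u(y)\,Q(dy|x,a)\Big].$$
The following assumption is weaker than Assumption 2.3 of [12].

**Assumption 2.1** For every $x\in X$:

(a) $\{a\in A(x):c(x,a)\le r\}$ is compact for every $r\in\mathbb R$;

(b) $a\mapsto Q(B|x,a)$ is continuous on $A(x)$ for every Borel set $B$.

**Performance criteria.** Let $V_\alpha(x)$ be the infimum, over all policies $\delta$, of $E^\delta_x\sum_{i\ge0}\alpha^ic(x_i,a_i)$. Let $J(x)$ be the infimum of $\limsup_n n^{-1}E_x^\delta\sum_{i<n}c(x_i,a_i)$. Fix a state $\bar x$ and set $h_\alpha:=V_\alpha-V_\alpha(\bar x)$. The basic conditions of [12] are the following, where $\alpha$ ranges over some interval $[\alpha_0,1)$.

**Condition C1.** $V_\alpha$ is finite, $(1-\alpha)V_\alpha(\bar x)$ is bounded, and $-N\le h_\alpha\le b$ for a constant $N\ge 0$ and a function $b:X\to[0,\infty)$.

**Condition C2.** $V_\alpha$ is finite and $-N\le h_\alpha\le b$, where $b$ is Borel and $\int b(y)Q(dy|x,\hat f(x))<\infty$ for some stationary policy $\hat f$ and all $x$.

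**Condition C3.** $J(x)<\infty$ for some $x$, and $\sup_\alpha[V_\alpha(x)-\inf V_\alpha]<\infty$ for all $x$.

Since we are going to prove non-existence, we use a very weak notion of solution.

**Definition 2.2** A *solution of the ACOE* is a pair $(\rho,h)$, with $\rho\in\mathbb R$ and $h:X\to\mathbb R$, such that
$$\rho+h(x)=Th(x)\qquad\forall x\in X.$$
We require only that, for each $(x,a)\in\mathbb K$, the function $h$ be measurable for the completion of $Q(\cdot|x,a)$ and that its integral exist in $[-\infty,\infty]$. The solution is called Borel, or universally measurable, if $h$ is.

We end this section with three lemmas that record known facts.

**Lemma 2.3** ([4]; cf. [12, Lemmas 2.6 and 2.8, Theorem 3.3]). *Suppose that Assumption 2.1 and C1 hold.*

(a) *If $u$ is Borel and bounded below, then $Tu$ is Borel.*

(b) *The function $h_\alpha$ is Borel and, with the minimum attained,*
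$$(1-\alpha)V_\alpha(\bar x)+h_\alpha(x)=\min_{a\in A(x)}\Big[c(x,a)+\alpha\int h_\alpha(y)Q(dy|x,a)\Big].\tag{2.1}$$

(c) *$J$ is a constant $j^*$, and $(1-\alpha)V_\alpha(\bar x)\to j^*$ as $\alpha\uparrow1$. For every sequence $\alpha_n\uparrow1$, the function $\underline h=\liminf_n h_{\alpha_n}$ satisfies $j^*+\underline h\ge T\underline h$.*

Given (b) and the selection theorem in [4], part (c) is the argument of [12, Theorem 3.3]. That argument uses continuity in the control only, and it applies to every limit point of $(1-\alpha)V_\alpha(\bar x)$.

A real function on a countable product of finite sets is a *tail function* if its value does not change when finitely many coordinates are changed.

**Lemma 2.4** (Zero-one laws; [14, Chapter 21]).

(a) *A tail function that is measurable for the completion of a product probability measure is almost surely constant.*

(b) *A Borel tail function on $\{0,1\}^{\mathbb N}$ is constant on a comeager set.*

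A *medial limit* is a linear functional $\Lambda$ on $\ell^\infty$, with $\liminf\le\Lambda\le\limsup$, whose restriction to $[0,1]^{\mathbb N}$ is universally measurable.

The *filter dichotomy*, stated in terms of ideals, is the following assertion. For every proper ideal $\mathcal I$ on $\mathbb N$ that contains the finite sets, there is a finite-to-one map $f:\mathbb N\to\mathbb N$ such that $\{S:f^{-1}(S)\in\mathcal I\}$ is either the ideal of finite sets or a maximal ideal.

**Lemma 2.5** (a) (Mokobodzki; see [11]). *The continuum hypothesis implies that a medial limit exists.*

(b) ([2]). *If ZFC is consistent, then so is ZFC together with the filter dichotomy.*

## 3 The Integrability Condition C4

We strengthen C1 by the integrability hypothesis of [8, 9].

**Condition C4.** C1 holds with a Borel function $b$ such that $\int b(y)Q(dy|x,a)<\infty$ for all $(x,a)\in\mathbb K$.

Under Assumption 2.1, C4 implies C1, C2 and C3. It also implies the auxiliary conditions (B) and (C) of [12, §5], with the constant $N$ and the function $\varphi=b+N$ respectively. Hence it implies every condition in the diagram of [12].

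**Definition 3.1** A function $g$ on an interval $[t,\infty)$, $t\ge1$, is *slow* if $|g(u)-g(u')|\le|\log(u/u')|$ for all $u,u'$. A *gauge* is a slow, nondecreasing, unbounded function $W$ on $[1,\infty)$ with $W(1)=0$.

Gauges can grow arbitrarily slowly. Indeed, if $\varphi$ is nondecreasing and unbounded with $\varphi(1)=0$, then $W(t)=\inf_{u\ge1}[\varphi(u)+\log^+(t/u)]$ is a gauge and $W\le\varphi$.

**Theorem 3.2** *For every gauge $W$ there are three control models with the following common properties. The space $X$ is locally compact, $A(x)=A$ is compact, $c:X\to[0,3]$ is continuous, $Q$ is weakly continuous, and Assumption 2.1 holds. There is a continuous function $b$ such that, for all $\alpha\in(0,1)$, $x\in X$ and $a\in A$,*
$$-9\le h_\alpha(x)\le\min\Big\{b(x),\ 9+2W\Big(\frac1{1-\alpha}\Big)\Big\},\qquad Q\big(\{b\le b(x)+2\}\,\big|\,x,a\big)=1.\tag{3.1}$$
*In particular, C4 holds. Furthermore:*

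(a) *In the first model $Q$ is strongly continuous, and the ACOE has no solution.*

(b) *In the second model $A$ has two points. The ACOE has a solution $(j^*,h)$ with $-9\le h\le b$, but it has no universally measurable solution.*

(c) *In the third model $A$ has one point, and the ACOE has no Borel solution. The statement*

> *the ACOE has a universally measurable solution $(j^*,h)$ with $h$ bounded below*

*is true under the continuum hypothesis and false under the filter dichotomy.*

The first model satisfies Assumption 2.3 of [12]. By Lemma 2.5, for an explicit gauge such as $W=\log$, the statement in (c) can be neither proved nor refuted in ZFC, provided that ZFC is consistent.

## 4 A Family of Control Models

In our models the state carries a sequence $y$, which the cost reads very slowly. For a given discount factor, the discounted cost is governed by a few distant coordinates of $y$, and these move to infinity as $\alpha\uparrow1$. In contrast, a solution of the ACOE, less an explicit term, cannot depend on any single coordinate.

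**Abel means.** Given $\alpha\in(0,1)$, put $L:=1/(1-\alpha)$. Let $\tau$ be a random variable, independent of the controlled process, with $P(\tau=i)=(1-\alpha)\alpha^{i-1}$ for $i\ge1$. Then $E\tau=L$, and every bounded sequence $(\sigma_i)$ satisfies
$$\sum_{i\ge0}\alpha^i(\sigma_i-\sigma_{i+1})=\sigma_0-E\sigma_\tau.\tag{4.1}$$
The same identity holds for sequences of logarithmic growth.

**Lemma 4.1** *If $g$ is slow on $[t,\infty)$, then $|Eg(t+\tau)-g(t+L)|\le2$.*

**Proof:** Let $R=(t+\tau)/(t+L)$. It suffices to show that $E|\log R|\le2$. First, $E\log^+R\le ER=1$. Second, $\log^+(1/R)\le\log^+(L/\tau)$ and $P(\tau\le u)\le u/L$, so
$$E\log^+(1/R)\le\int_0^\infty P(\tau<Le^{-r})\,dr\le1.\qquad\square$$

**Reading a sequence.** Fix a gauge $W$. For $k\in\mathbb N$, let $t_k$ be the least integer with $W(t_k)\ge2^k$. Since $W$ is slow and $W(1)=0$,
$$t_k\ge e^{2^k}>k+2,\qquad 2^k\le W(t_k)\le2^k+1.\tag{4.2}$$
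For $y\in[0,1]^{\mathbb N_0}$, let $\hat y:[0,\infty)\to[0,1]$ be the piecewise linear function with $\hat y(j)=y_j$. For real $t\ge t_k$ define
$$r_k(t):=2^{-k}\log(t/t_k),\qquad n_k(t):=\lfloor r_k(t)\rfloor,\qquad s_k(t,y):=2^k\,\hat y(r_k(t)).$$

The function $s_k$ takes values in $[0,2^k]$, and $s_k(t_k,y)=2^ky_0$. It is slow in $t$, and linear and nondecreasing in $y$. Both $s_k(t,y)$ and $s_k(t+1,y)$ depend only on $y_n,y_{n+1},y_{n+2}$, where $n=n_k(t)$.

Given $k$ and $\alpha$, put $p:=n_k(t_k+L)$, and let $\mathbf e$ be the indicator sequence of $\{p,p+1\}$. Then $s_k(t_k+L,\mathbf e)=2^k$, so Lemma 4.1 gives
$$E\,s_k(t_k+\tau,\mathbf e)\ge2^k-2.\tag{4.3}$$

**The models.** A model of our family is specified by:

- compact metric spaces $A$ and $Z$;
- a finite set $\Theta$ with $\{0,1\}\subset\Theta\subset[0,1]$, which defines $Y:=\Theta^{\mathbb N_0}$;
- finitely supported probability measures $\nu(\cdot|z,a)$ on $Y$, weakly continuous in $(z,a)\in Z\times A$;
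- sets $S(a)$ with $\{0,1,2\}\subset S(a)\subset\mathbb N_0$, and numbers $\varepsilon_t\in[0,1/2]$.

In every case below $A$ is countable, so the resulting kernel is Borel.

There are three kinds of states: *roots* $z\in Z$; *waiting states* $(k,t,z)$, with $2\le t<t_k$ and $z\in Z$; and *running states* $[k,t,y]$, with $t\ge t_k$ and $y\in Y$. Here $k\in\mathbb N$, and the integer $t$ is the *level* of the state. Roots have level 1. We give $X$ the topology of a countable disjoint union of copies of $Z$ and $Y$, and take for $\bar x$ any root.

Every transition raises the level by one. Under the control $a$:

1. A root $z$ moves to $(k,2,z)$ with probability $2^{-k}$, $k\in\mathbb N$.
2. A waiting state $(k,t,z)$ with $t<t_k-1$ moves to $(k,t+1,z)$.
3. The state $(k,t_k-1,z)$ moves to $[k,t_k,y]$, where $y$ has law $\nu(\cdot|z,a)$.
4. A running state $[k,t,y]$ moves to $[k,t+1,y']$. The coordinates $j\in n_k(t)+S(a)$ are *kept*, that is, $y'_j=y_j$. The other coordinates of $y'$ are independent, equal to 1 with probability $\varepsilon_t$ and to 0 otherwise. We denote the law of $y'$ by $P_{k,t}(\cdot|y,a)$.

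Since $S(a)\supset\{0,1,2\}$, in rule 4 we always have
$$s_k(t+1,y')=s_k(t+1,y).\tag{4.4}$$

For a running state $x=[k,t,y]$, put $s(x):=s_k(t,y)$ and $d(x):=s_k(t,y)-s_k(t+1,y)$. For the other states put $d(x):=0$. The cost at a state $x$ of level $t$ is
$$c(x):=2+W(t)-W(t+1)+d(x).$$
This function is continuous, takes values in $[0,3]$, and satisfies $|c(x)-2|\le2/t$. Thus $j^*=2$.

Let $U_\alpha$ be the optimal $\alpha$-discounted cost for the bounded one-stage cost $d$. By (4.1) and (4.4), at every running state
$$U_\alpha(x)=s(x)-\sup_\delta E_x^\delta\,s(x_\tau).\tag{4.5}$$
We call the model *balanced* if
$$\Big|\inf_{a\in A}\int U_\alpha[k,t_k,y]\,\nu(dy|z,a)\Big|\le2\qquad\forall\,\alpha,k,z.\tag{4.6}$$

**Lemma 4.2** *Let $x$ have level $t$, and put $\omega:=\min\{W(t),W(L)\}$.*

(a) $\big|h_\alpha(x)-\omega-U_\alpha(x)+U_\alpha(\bar x)\big|\le5$.

(b) *If $x$ is a running state, then $|U_\alpha(x)|\le\omega+1$.*

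(c) *If the model is balanced, then (3.1) holds with $b(x):=9+2W(t)$.*

**Proof:** (a) The level evolves deterministically, so by (4.1)
$$V_\alpha(x)=2L-D(t)+U_\alpha(x),\qquad D(t):=EW(t+\tau)-W(t).$$
We have $0\le W(t+L)-\max\{W(t),W(L)\}\le\log2$, and $\max\{W(t),W(L)\}-W(t)=W(L)-\omega$. Hence Lemma 4.1 yields
$$-2\le D(t)-W(L)+\omega\le3.$$
At level 1 this reads $-2\le D(1)-W(L)\le3$. Subtracting gives (a).

(b) Let $x=[k,t,y]$. If $t\le L$, then (4.5) gives $|U_\alpha(x)|\le2^k\le W(t)=\omega$. Now let $t>L$. By (4.4), $|s(x_i)-s(x)|\le\log(1+i/t)$ under every policy. Thus (4.5) and Jensen's inequality give $|U_\alpha(x)|\le\log(1+L/t)\le1$.

(c) Since $d=0$ outside the running states, (4.6) and the discounted optimality equation give $|U_\alpha|\le2$ at all waiting states and roots. So $|U_\alpha(x)|\le\omega+2$ at every state, and (a) gives $-9\le h_\alpha(x)\le9+2\omega$. Finally, $b$ increases by at most $2\log2$ in one step. $\square$

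The next lemma contains all that we need to know about solutions.

**Lemma 4.3** *Let $(\rho,h)$ be a solution of the ACOE. For $x$ of level $t$, put $u(x):=h(x)-W(t)-(\rho-2)t$, and define*
$$v_{k,t}(y):=u[k,t,y]-s_k(t,y),\qquad m_k:=-2^{-k}v_{k,t_k}.$$
*Then every $v_{k,t}$ is a tail function on $Y$, and*
$$v_{k,t}(y)=\inf_{a\in A}\int v_{k,t+1}(y')\,P_{k,t}(dy'|y,a).\tag{4.7}$$
*Moreover,*
$$\lim_{k\to\infty}\ \inf_{a\in A}\int\big(y_0-m_k(y)\big)\,\nu(dy|z,a)=0\qquad\forall z\in Z.\tag{4.8}$$

**Proof:** In terms of $u$, the ACOE reads
$$u(x)=d(x)+\inf_{a\in A}\int u\,dQ(\cdot|x,a).$$
Together with (4.4), this gives (4.7).

Fix $k$ and a coordinate $j$. For all large $t$ we have $n_k(t)>j$. Then $P_{k,t}(\cdot|y,a)$ does not depend on $y_j$, and by (4.7) neither does $v_{k,t}$.

We continue by backward induction on $t$. Suppose that $v_{k,t+1}$ does not depend on coordinate $j$, and let $y,\tilde y$ differ only in that coordinate. If the control $a$ does not keep $j$, then $P_{k,t}(\cdot|y,a)=P_{k,t}(\cdot|\tilde y,a)$. If it does, one of these measures is the image of the other under a map that permutes the values of coordinate $j$. In both cases they give $v_{k,t+1}$ the same integral, so $v_{k,t}(y)=v_{k,t}(\tilde y)$. As $j$ was arbitrary, each $v_{k,t}$ is a tail function.

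Finally, rules 2 and 3 give
$$u(k,2,z)=u(k,t_k-1,z)=2^k\inf_{a\in A}\int\big(y_0-m_k(y)\big)\nu(dy|z,a).$$
By rule 1, the series $\sum_k2^{-k}u(k,2,z)$ converges to the finite number $u(z)$. Its terms therefore tend to zero, which is (4.8). $\square$

## 5 The Three Models

In this section we prove Theorem 3.2. By Lemma 4.2(c), the common properties will follow once we check that each model is balanced and has the stated continuity. For bounded continuous $c$ and compact $A$, Assumption 2.1 holds whenever $Q$ is strongly continuous or $A$ is finite.

### Proof of Theorem 3.2(a)

Let $A=\mathbb N_0\cup\{\infty\}$ be the one-point compactification of $\mathbb N_0$. Take $Z=\Theta=\{0,1\}$, $\varepsilon_t=2^{-t}$, and
$$S(a)=\{0,1,2,a,a+1\}\quad(a<\infty),\qquad S(\infty)=\{0,1,2\}.$$
Let $\nu(\cdot|0,a)$ and $\nu(\cdot|1,a)$ be the unit masses at the constant sequences $\mathbf 0$ and $\mathbf 1$. Thus the controller may protect one extra pair of coordinates from being resampled.

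*Strong continuity.* Roots and waiting states are isolated points, and their transitions do not depend on $a$. So only rule 4 needs attention.

Let $\mu_t$ be the product measure on $Y$ under which each coordinate equals 1 with probability $\varepsilon_t$. Then $P_{k,t}(\cdot|y,a)$ is $\mu_t$ conditioned on the values of at most five coordinates. Hence
$$P_{k,t}(\cdot|y,a)\le\varepsilon_t^{-5}\mu_t.\tag{5.1}$$

Suppose that $g$ depends only on the coordinates $0,\dots,l$. Then $\int g\,dP_{k,t}(\cdot|y,a)$ depends on $y$ only through $y_0,\dots,y_l$, and it takes the same value for all $a>l$, including $a=\infty$. It is therefore continuous on $Y\times A$. Any bounded Borel function is a limit in $L^1(\mu_t)$ of such functions $g$, and by (5.1) the corresponding integrals converge uniformly on $Y\times A$. Thus $Q$ is strongly continuous.

*The model is balanced.* Start at $[k,t_k,\mathbf 0]$. Under any policy, the probability that a given coordinate ever becomes 1 is at most $\sum_{t\ge t_k}2^{-t}\le2^{-k}$. Hence $E^\delta s(x_i)\le1$ for all $i$, and (4.5) gives
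$$-1\le U_\alpha[k,t_k,\mathbf 0]\le0.$$

Now start at $[k,t_k,\mathbf 1]$, and take $p$ and $\mathbf e$ as in (4.3). At level $t$ use the control $a=\max\{p-n_k(t),0\}$. This keeps each $j\in\{p,p+1\}$ for as long as $j\ge n_k(t)$. Since $s_k(t,\cdot)$ reads only coordinates $j\ge n_k(t)$, it follows that $s(x_i)\ge s_k(t_k+i,\mathbf e)$ for all $i$. By (4.3) and (4.5),
$$0\le U_\alpha[k,t_k,\mathbf 1]\le2.$$
This proves (4.6).

*There is no solution.* Suppose that there is one, and apply Lemma 4.3. The measure $\mu_{t_k}$ is a finite convex combination of measures $P_{k,t_k}(\cdot|y,\infty)$. So the tail function $v_{k,t_k+1}$ is measurable for the completion of $\mu_{t_k}$, and by Lemma 2.4(a) it is almost surely constant.

By (4.7) and (5.1), $v_{k,t_k}$ is then constant on *all* of $Y$. In particular, $m_k(\mathbf 0)=m_k(\mathbf 1)$ for every $k$. But (4.8) says that $m_k(\mathbf 0)\to0$ and $m_k(\mathbf 1)\to1$, a contradiction. $\square$

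### Deterministic running states

In the remaining models we take $S(a)=\mathbb N_0$ and $\varepsilon_t=0$. Rule 4 then simply replaces by 0 the coordinates $j<n_k(t)$, which are never read again. This is a continuous map, so $Q$ is weakly continuous. Formula (4.5) becomes
$$U_\alpha[k,t_k,y]=2^ky_0-E\,s_k(t_k+\tau,y).\tag{5.2}$$
The right-hand side is linear in $y$ and vanishes on constant sequences. Therefore
$$\int U_\alpha[k,t_k,y]\,\nu(dy)=0\quad\text{whenever }\int y_j\,\nu(dy)\text{ does not depend on }j\in\mathbb N_0.\tag{5.3}$$

### Proof of Theorem 3.2(b)

Let $\Xi=\{0,1\}^{\mathbb N}$, regarded as a group under addition modulo 2, and let $\lambda$ be the fair coin measure on $\Xi$. Let $\Gamma$ be the subgroup of the four sequences with $\gamma_{j+2}=\gamma_j$ for all $j$. Take $A=\{0,1\}$, $\Theta=\{0,\frac34,1\}$ and $Z=\{0,1\}\times\Xi$. Define $\eta(\theta,\xi)\in Y$ by
$$\eta_0=\theta,\qquad\eta_j=\max\{\xi_j,\xi_{j+1}\}\quad(j\ge1).$$
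The measures $\nu$ are as follows:

- for $z=(1,\xi)$, $\nu(\cdot|z,a)$ is the unit mass at $\eta(1,\xi+a\mathbf 1)$;
- for $z=(0,\xi)$, $\nu(\cdot|z,a)$ is the law of $\eta(\frac34,\xi+\gamma)$, with $\gamma$ uniform on $\Gamma$.

*The model is balanced.* Let $z=(0,\xi)$. For each $j\ge1$, exactly one $\gamma\in\Gamma$ makes both coordinates $j$ and $j+1$ of $\xi+\gamma$ vanish. So every coordinate of $y$ has mean $\frac34$, and (5.3) applies.

Let $z=(1,\xi)$. Since $y_0=1$, the quantity (5.2) is nonnegative for both controls. Take $p$ and $\mathbf e$ as in (4.3), and choose $a$ so that $\xi_{p+1}+a=1$ modulo 2. Then $\eta(1,\xi+a\mathbf 1)\ge\mathbf e$, so (5.2) is at most 2 for this control. This proves (4.6).

*There is a solution.* Let $\alpha_n\uparrow1$, and let $h(x)$ be the limit of $h_{\alpha_n}(x)$ along a fixed free ultrafilter on $\mathbb N$. Then $-9\le h\le b$. Each $Q(\cdot|x,a)$ is carried by a countable set, on which the functions $h_\alpha$ are uniformly bounded by (3.1). So the ultrafilter limit commutes with the integrals in (2.1). It also commutes with the minimum of two terms. Hence $j^*+h=Th$.

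*No solution is universally measurable.* Suppose that one is. By Lemma 4.3, the function $\xi\mapsto m_k(\eta(\theta,\xi))$ is a universally measurable tail function on $\Xi$, and it does not depend on $\theta$. So it equals a constant $\kappa_k$ for $\lambda$-almost all $\xi$.

Since $\lambda$ is translation invariant, there is a point $\xi$ such that $m_k(\eta(\theta,\xi+\gamma))=\kappa_k$ for all $k$, all $\theta$ and all $\gamma\in\Gamma$. Note that $\mathbf 1\in\Gamma$. Now (4.8) gives $\kappa_k\to1$ for the root $(1,\xi)$, and $\kappa_k\to\frac34$ for the root $(0,\xi)$. This is a contradiction. $\square$

### Proof of Theorem 3.2(c)

Let $A$ have one point, and let $\Theta=\{0,\frac13,1\}$. For $B\subset\mathbb N$ write
$$y(\theta,B):=(\theta,I_B(1),I_B(2),\dots)\in Y,$$
where $I_B$ is the indicator function of $B$. Let $Z$ consist of $\{1,2,3\}^{\mathbb N}$ and an isolated point $*$. A point $z\in\{1,2,3\}^{\mathbb N}$ describes a partition of $\mathbb N$ into the three, possibly empty, sets $B_i(z)=\{j:z_j=i\}$.

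Let $\nu(\cdot|z)$ be the law of $y(\frac13,B_i(z))$, with $i$ uniform on $\{1,2,3\}$. Let $\nu(\cdot|*)$ be the unit mass at $\mathbf 0$. By (5.3), the model is balanced.

Consider any solution. By Lemma 4.3, $m_k(B):=m_k(y(\theta,B))$ does not depend on $\theta$ and is a tail function of $B$. By (4.8),
$$m_k(\emptyset)\to0,\qquad m_k(B_1)+m_k(B_2)+m_k(B_3)\to1\tag{5.4}$$
for every partition $(B_1,B_2,B_3)$ of $\mathbb N$. Consequently, for disjoint sets $B$ and $C$,
$$m_k(B)+m_k(\mathbb N\setminus B)\to1,\qquad m_k(B\cup C)-m_k(B)-m_k(C)\to0.\tag{5.5}$$

*No solution is Borel.* If the solution is Borel, Lemma 2.4(b) provides a comeager set $G\subset\{0,1\}^{\mathbb N}$ on which each $m_k$ equals a constant $\kappa_k$.

The maps $z\mapsto B_i(z)$ are continuous and open, so the preimage of $G$ under each of them is comeager. Hence some partition has all three parts in $G$, and (5.4) gives $3\kappa_k\to1$. Complementation is a homeomorphism, so some $B\in G$ has its complement in $G$, and (5.5) gives $2\kappa_k\to1$. This is a contradiction.

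*The continuum hypothesis.* Let $\Lambda$ be a medial limit, let $\alpha_n\uparrow1$, and put $h(x):=\Lambda\big((h_{\alpha_n}(x))_n\big)$. On each level the functions $h_{\alpha_n}$ are Borel and uniformly bounded. So $h$ is universally measurable, and $-9\le h\le b$.

The functional $\Lambda$ is linear and norm continuous, so it commutes with countable convex combinations of uniformly bounded sequences. As there is only one control, applying $\Lambda$ to (2.1) gives $j^*+h=Th$.

*The filter dichotomy.* Suppose that $(2,h)$ is a universally measurable solution with $h\ge-M$. We show that the filter dichotomy fails.

At the state $[k,t_k,y(0,B)]$, the value of $h$ is $W(t_k)-2^km_k(B)$. So (4.2) gives $m_k(B)\le1+(M+1)2^{-k}$. Applying this to the complement of $B$ and using (5.5), we obtain
$$\liminf_k m_k(B)\ge0\qquad\forall B\subset\mathbb N.\tag{5.6}$$
From (5.5), (5.6) and the tail property it follows that
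$$\limsup_k m_k(C)\le\limsup_k m_k(B)\quad\text{whenever }C\setminus B\text{ is finite}.\tag{5.7}$$
By (5.4)–(5.7), the family $\mathcal I:=\{B:m_k(B)\to0\}$ is a proper ideal that contains the finite sets.

Let $f:\mathbb N\to\mathbb N$ be finite-to-one, and put $\mathcal J:=\{S:f^{-1}(S)\in\mathcal I\}$. Each map $S\mapsto m_k(f^{-1}(S))$ is a universally measurable tail function. Let $\beta_1,\beta_2,\dots$ be independent and uniform on $[0,1)$. For $q\ge2$ and $1\le i\le q$, define the random set
$$S_{q,i}:=\{j:(i-1)/q\le\beta_j<i/q\}.$$
For fixed $q$, these sets partition $\mathbb N$ and have the same product law. By Lemma 2.4(a), $m_k(f^{-1}(S_{q,i}))$ is almost surely equal to a constant that does not depend on $i$. By (5.5), the sum over $i$ tends to 1. Hence, almost surely,
$$m_k(f^{-1}(S_{q,i}))\to1/q\qquad\text{for all }q\text{ and }i.$$

Taking $q=2$, we find a set such that neither it nor its complement is in $\mathcal J$. So $\mathcal J$ is not maximal.

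Next, the set $S_*:=\{j:\beta_j<1/j\}$ is almost surely infinite, by the Borel–Cantelli lemma. For every $q$, the set $S_*\setminus S_{q,1}$ is finite. Thus (5.6) and (5.7) give $S_*\in\mathcal J$ almost surely, and $\mathcal J$ is not the ideal of finite sets. Since $f$ was arbitrary, the filter dichotomy fails. This completes the proof of Theorem 3.2. $\square$

## 6 Further Results

We first show that the models of Theorem 3.2 cannot be made more regular in two natural respects. The tools are standard. Case (i) below uses weak-star compactness, in the manner familiar from stochastic games [13]. Case (ii) is the usual monotone iteration between a subsolution and a supersolution, and is included to show that the gauge in (3.1) cannot be replaced by a constant.

**Theorem 6.1** *Suppose that Assumption 2.1 and C4 hold. Then the ACOE has a Borel solution $(j^*,h)$, with $h$ bounded below, in each of the following cases.*

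(i) *All the measures $Q(\cdot|x,a)$ are absolutely continuous with respect to one probability measure $\mu$, and $a\mapsto Q(\cdot|x,a)$ is continuous in total variation for every $x$.*

(ii) *The function $b$ is bounded.*

**Proof:** Let $\alpha_n\uparrow1$, with $\alpha_n\ge\alpha_0$.

*Case (i).* Put $g_n:=h_{\alpha_n}+N$ and $w:=b+N+1$, so that $0\le g_n\le w$. By Lemma 2.3, there are numbers $j_n\to j^*$ with
$$j_n+g_n(x)=\min_{a\in A(x)}\Big[c(x,a)+\alpha_n\int g_n\,dQ(\cdot|x,a)\Big].\tag{6.1}$$
The space $L^1(\mu)$ is separable. After passing to a subsequence, we may therefore assume that $g_n/w\to g/w$ weak-star in $L^\infty(\mu)$, where $g$ is Borel and $0\le g\le w$. By C4, the function $w\,dQ(\cdot|x,a)/d\mu$ belongs to $L^1(\mu)$. Hence
$$\int_Bg_n\,dQ(\cdot|x,a)\to\int_Bg\,dQ(\cdot|x,a)\tag{6.2}$$
for all Borel sets $B$ and all $(x,a)\in\mathbb K$. From (6.1) and (6.2),
$$j^*+\limsup_ng_n(x)\le Tg(x).$$

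For the opposite bound, fix $x$ and let $a_n$ attain the minimum in (6.1). The costs $c(x,a_n)$ are bounded. By Assumption 2.1(a), there is a subsequence along which $g_n(x)$ tends to its lower limit and $a_n\to a\in A(x)$. For every $R>0$,
$$\int g_n\,dQ(\cdot|x,a_n)\ge\int_{\{w\le R\}}g_n\,dQ(\cdot|x,a)-R\,\|Q(\cdot|x,a_n)-Q(\cdot|x,a)\|.$$
Let $n\to\infty$ along this subsequence, and then let $R\to\infty$. By (6.2) and the lower semicontinuity of $c(x,\cdot)$,
$$j^*+\liminf_ng_n(x)\ge c(x,a)+\int g\,dQ(\cdot|x,a)\ge Tg(x).$$

Thus $g_n\to\tilde g:=Tg-j^*$ at every point. By dominated convergence, $\tilde g=g$ $\mu$-almost everywhere. So $T\tilde g=Tg=j^*+\tilde g$, and we may take $h=\tilde g-N$.

*Case (ii).* Let $\underline h$ and $\overline h$ be the lower and upper limits of $h_{\alpha_n}$. By Lemma 2.3(c), $T\underline h\le j^*+\underline h$. By (2.1) and Fatou's lemma for bounded functions, $T\overline h\ge j^*+\overline h$.

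Put $u_0:=\underline h+N+\sup b$ and $u_{n+1}:=Tu_n-j^*$. The functions $u_n$ are Borel and nonincreasing in $n$, and they all dominate $\overline h$. Let $h$ be their limit. Bounded convergence and an interchange of infima give $Th=\inf_nTu_n=j^*+h$. $\square$

**Remark 6.2** A strongly continuous law is always dominated: take $\mu=\sum_n2^{-n}Q(\cdot|x_n,a_n)$, where $\{(x_n,a_n)\}$ is dense in $\mathbb K$. So under Assumption 2.3 of [12], C4 gives the ACOE whenever the control sets are finite. It also gives the ACOE for the additive-noise systems of [12, Example 2.5], since translation of a density is continuous in $L^1$. In particular, the control set in Theorem 3.2(a) cannot be finite, and the laws in Theorem 3.2(b),(c) cannot be strongly continuous.

The construction of §4 also settles the implication that [12] left undecided.

**Theorem 6.3** *There is a model with a denumerable discrete state space, one control and bounded costs that satisfies C1, and that does not satisfy C2 for any choice of $\bar x$.*

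**Proof:** Take $W=\frac14\log$. Then $t_k=\lceil\exp(2^{k+2})\rceil$, so $t_k\exp(2^{k+1})\le t_{k+1}$. Let $A$ and $Z$ have one point each, and take $\Theta=\{0,1\}$, $S(a)=\mathbb N_0$ and $\varepsilon_t=0$. Let $\nu$ be the unit mass at $y^*=(1,0,1,1,\dots)$. Retain only the root $\bar x$ and the states reachable from it. For each $k$ and each $t\ge2$ there is exactly one such state, which we call $x_{k,t}$.

Define $g_k(t):=2^k-s_k(t,y^*)$ for $t\ge t_k$, and $g_k(t):=0$ for $1\le t<t_k$. This function is slow and nonnegative, and it vanishes outside $(t_k,t_{k+1})$. It attains its maximum $2^k$ at $t_k\exp(2^k)$. By (4.1),
$$U_\alpha(x_{k,t})=Eg_k(t+\tau)-g_k(t),\qquad U_\alpha(\bar x)=\alpha E\sum_k2^{-k}g_k(2+\tau)\in[0,1].$$
In particular, $|U_\alpha(x_{k,t})|\le2^k$, and $U_\alpha\ge0$ at the waiting states. By Lemma 4.2(a),(b),
$$-7\le h_\alpha(x_{k,t})\le W(t)+2^k+5.$$
So C1 holds.

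Now choose $\alpha_k$ so that $2+L=t_k\exp(2^k)$. Then $\alpha_k\to1$, and Lemmas 4.1 and 4.2(a) give $h_{\alpha_k}(x_{k,2})\ge2^k-8$. Hence any function $b\ge0$ that dominates $h_\alpha$ for all $\alpha$ near 1 satisfies
$$\int b\,dQ(\cdot|\bar x)=\sum_k2^{-k}b(x_{k,2})=\infty.$$
A change of reference state shifts $h_\alpha$ by an amount that is bounded in $\alpha$, so it does not affect this divergence. Thus C2 fails. $\square$

## 7 Concluding Remarks

The optimality inequality of [12, Theorem 3.3] cannot be upgraded to an equation on Borel spaces, even under the integrability condition that suffices on denumerable ones. In the first model of Theorem 3.2, no other choice of discount factors, function or constant can help, because the equation itself has no solution.

Our models are transient, all their policies are average optimal, and their costs do not grow with the state. They therefore say nothing about the ACOE under ergodicity hypotheses, or for costs that are inf-compact in the state and the control jointly.

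The third model leaves one question open. The existence of a medial limit implies the statement in Theorem 3.2(c), and that statement implies the failure of the filter dichotomy. We do not know whether the statement is equivalent to the existence of a medial limit.
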